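\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\GE}{\mathcal L}
\newcommand{\Mod}{\mathfrak M}
\newcommand{\Law}{\mathsf P}
\newcommand{\tV}{\widetilde V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Which Biases Can Be Undone?\\ Identifying the Unbiased Kinetics of a Partially Observed Reversible Diffusion Biased along One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a biased simulation determines the unbiased kinetics when part of the state is hidden. The system is an unknown smooth reversible diffusion, such as overdamped Langevin dynamics. A known bias $V$ acts on a scalar collective variable (CV), which is recorded at a fixed lag time, possibly with other observables. We prove that the stationary law of the record under $V$ determines its law under a second bias $\tV$, for all such systems, if and only if $\tV-V$ is constant on every interval where $V$ is $C^\infty$. Thus no nonconstant smooth bias can always be removed, and we exhibit systems with identical biased records whose unbiased relaxation times differ exponentially. In contrast, one nowhere smooth bias determines the response to all other biases, however poor the CV. Under more structure, standard biases have the same property. Among real-analytic diffusions, one harmonic wall at an attained regular value of the CV suffices. Among real-analytic Euclidean Langevin systems, under a moment condition, $d+1$ Gaussian hills with almost any heights suffice in dimension $d$. On compact state spaces, we also give a consistent estimator of the observable unbiased eigenvalues from a simulation that switches between windows forming a partition of unity. Our results concern identifiability and consistency, and give no rates.
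\end{abstract}

\section{Introduction}

Conformational changes, binding events and chemical reactions are rare on the timescale of a molecular simulation. The usual remedy is a bias potential $V$ that acts on a collective variable (CV) and pushes the system over its barriers \cite{TV,LP}. Equilibrium averages are then recovered by giving each frame the weight $e^{V}$. No comparable formula is available for time correlations.

Devergne, Kostic, Parrinello and Pontil \cite{DKPP} stressed that the bias enters the infinitesimal generator linearly, whereas its effect on the transfer operator is hard to invert. They built on this a consistent estimator of the unbiased eigenpairs, and finite-sample bounds have followed \cite{LITL}. Their method differentiates features with respect to the state and needs the diffusion coefficient. Path reweighting \cite{DHK} needs the forces or the noise that drove the trajectory.

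Often much less is available, namely a time series of the CV and a few other observables. This is what remains of many archived simulations, and it is all that a single-molecule pulling experiment provides. Such a record is not Markov. Methods that extract rates from it assume that it is nearly Markov after discretization \cite{RH,WPWN}, or rely on a separation of timescales and a model of how the bias affects the barrier \cite{TP,PMCH}. This leaves a basic question: \emph{does a biased record contain the unbiased kinetics at all?}

To first order in the bias it does, by the fluctuation--dissipation theorem. Coarse-grained response theory reaches second order by using additional perturbed measurements \cite{BHK,MBSK}. Identifiability theorems cover fully observed diffusions sampled at a fixed lag \cite{Nickl} and parametric, nearly linear systems with hidden coordinates \cite{Browning}. Delay embedding \cite{Takens} concerns deterministic dynamics and generic observables. The closest results in spirit come from deterministic control. There, generic smooth inputs reveal everything that any input reveals about an analytic system \cite{Sussmann}, and one input can serve for all such systems \cite{SW}. We know of no earlier counterpart for a static bias acting on a diffusion with noisy hidden coordinates.

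{\bf Contributions~~} We consider smooth reversible diffusions of unknown dimension, potential and diffusion tensor, biased along a scalar CV.
{\bf 1)} We characterize all pairs of biases for which the law of the record under the first always determines its law under the second. In particular, a nowhere smooth bias determines the response to every bias, with no genericity assumption on the system or the CV.
{\bf 2)} We show that a smooth bias can hide an exponentially large difference in relaxation times.
{\bf 3)} We prove that the whole response is determined by one wall at a regular value among analytic systems, and by $d+1$ generic Gaussian hills among analytic Euclidean systems, under a moment condition.
{\bf 4)} For simulations that switch between suitable windows on a compact state space, we construct a consistent estimator of generator eigenvalues that uses only the record.

{\bf Paper organization~~} Section~\ref{sec:setting} formulates the problem and Section~\ref{sec:limits} describes the obstruction. Section~\ref{sec:static} contains the main results, on static biases, and Section~\ref{sec:switch} treats switching biases. All proofs are in the appendix.

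\section{Partially observed dynamical systems}\label{sec:setting}

{\bf Reversible diffusions~~} A \emph{model} is a tuple $\Mod=(M,g,U,\xi,\zeta)$. Here $(M,g)$ is a connected complete Riemannian manifold without boundary, the potential $U$ and the CV $\xi$ are real $C^\infty$ functions, $e^{-U}$ is integrable, and $\zeta\colon M\to\R^k$ is a Borel map listing any further recorded observables. The unbiased process has generator
\[
\GE f=\Delta f-\nabla U\cdot\nabla f
\]
and invariant measure $\pi\propto e^{-U}d\mathrm{vol}$. The inverse metric is the diffusion tensor. For $M=\R^d$ with the flat metric, the process is the overdamped Langevin dynamics $dX_t=-\nabla U(X_t)dt+\sqrt2\,dB_t$ in thermal units, and we call the model \emph{Euclidean}. A model is \emph{analytic} if $M,g,U,\xi$ are real analytic.

{\bf Biased records~~} A \emph{bias} is a $C^1$ function $V\colon\R\to\R$ with locally Lipschitz derivative. Replacing $U$ by $U+V(\xi)$ gives the generator $\GE_V$ and the invariant measure $\pi_V$. Whenever we use them, we assume that $e^{-U-V(\xi)}$ is integrable. Fix a lag $\tau>0$ and write $z=(\xi,\zeta)$. We denote by
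\[
\Law_V(\Mod)=\text{the law of }\big(z(X_{n\tau})\big)_{n\ge0}\text{ for the stationary process generated by }\GE_V .
\]
This is the information in an infinitely long biased record. By reversibility, it also determines the finite-dimensional distributions at all other times (Lemma~\ref{lem:T}). In particular, $\Law_0(\Mod)$ determines all unbiased correlation functions of the record and the eigenvalues of $\GE$ that appear in them.

We call $V$ \emph{universal for $\Mod$} in a class of models if, for every $\bar\Mod$ in that class,
\[
\Law_V(\bar\Mod)=\Law_V(\Mod)\quad\Longrightarrow\quad\Law_{\tV}(\bar\Mod)=\Law_{\tV}(\Mod)\ \text{ for every bias }\tV .
\]
The choice $\tV=0$ gives the unbiased kinetics. The competing model $\bar\Mod$ may have any dimension.

\section{Limits of learning from a biased record}\label{sec:limits}

Multiplication by $\psi_V=(d\pi_V/d\mathrm{vol})^{1/2}$ turns $-\GE_V$ into the Schr\"odinger operator $H_V=-\Delta+W_V$, where
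\begin{equation}\label{eq:W}
W_V=W_0-\tfrac12V'(\xi)\,h+\big(\tfrac14V'^2-\tfrac12V''\big)(\xi)\,G,\qquad G=|\nabla\xi|^2,\quad h=\GE\xi,
\end{equation}
and $W_0=\frac14|\nabla U|^2-\frac12\Delta U$. The record determines $H_V$, $\xi$ and $G$ as operators on the subspace that it explores, up to a common unitary equivalence. To change the bias we also need multiplication by $h$, the instantaneous drift of the CV, which depends on the hidden coordinates. The record need not reveal how $H_V$ splits into the term $V'(\xi)h$ and the rest.

Our first result shows that this obstruction is real. Let $t_{\rm rel}(\Mod)$ be the smallest $t_*$ such that, without bias, the autocorrelation of every bounded function of the CV is at most $e^{-t/t_*}$ for all $t\geq 0$.

\begin{theorem}\label{thm:negative}
Let $V$ and $\tV$ be biases, and suppose that $V$ is $C^\infty$ on an open interval on which $\tV-V$ is not constant. Then there are models $\Mod_+,\Mod_-$ on the rotation group $SO(3)$ with
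\[
\Law_V(\Mod_+)=\Law_V(\Mod_-)\quad\text{and}\quad\Law_{\tV}(\Mod_+)\ne\Law_{\tV}(\Mod_-).
\]
For the constant force $V(s)=-bs$, $b>0$, and $\tV=0$, the models can be chosen analytic, with CV ranging over $[-1,1]$, and with $t_{\rm rel}(\Mod_+)\le1$ and $t_{\rm rel}(\Mod_-)\ge c_0e^{b}$ for an absolute constant $c_0>0$.
\end{theorem}

So even an infinite biased record may fail to tell whether the CV has a slow mode. The construction adapts a device from isospectral geometry, where the two-dimensional representation of the symmetry group of the square relates different boundary conditions \cite{LPP,BPB}.

\section{Unbiased kinetics from one static bias}\label{sec:static}

{\bf Arbitrary smooth systems~~} Our main result is that Theorem~\ref{thm:negative} describes the only obstruction.

\begin{theorem}\label{thm:main}
For any lag $\tau>0$ and any biases $V,\tV$, the following are equivalent.
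\begin{enumerate}
\item[(i)] For all models $\Mod,\bar\Mod$, the equality $\Law_V(\Mod)=\Law_V(\bar\Mod)$ implies $\Law_{\tV}(\Mod)=\Law_{\tV}(\bar\Mod)$.
\item[(ii)] The difference $\tV-V$ is constant on every open interval on which $V$ is $C^\infty$.
\end{enumerate}
In particular, $V$ is universal for every model, in the class of all models, if and only if it is $C^\infty$ on no interval.
\end{theorem}

The idea is that a singularity of the bias cannot be attributed to a smooth landscape. We compare the two models level set by level set of the CV, and obtain an identity $V'q=2r$. Here $q$ and $r$ are smooth, and $q$ measures the discrepancy between the two hidden drifts. It must therefore vanish wherever $V$ is not smooth.

Universal biases can be arbitrarily close to smooth ones. If $V_0$ is smooth, $\ell\ge2$ is even and $\varepsilon\ne0$, then
\[
V(s)=V_0(s)+\varepsilon\textstyle\sum_{n\ge1}4^{-n(\ell+1/2)}\cos(4^ns)
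\]
is within $O(\varepsilon)$ of $V_0$ in $C^\ell$, and its $\ell$-th derivative is nowhere differentiable \cite{Hardy}. This one function works for every system and every CV.

{\bf Walls and splines~~} For analytic systems, the information gained at a single level of the CV spreads to the whole state space.

\begin{theorem}\label{thm:wall}
Let $\Mod$ be analytic. Suppose that the set of points where the bias $V$ fails to be analytic is finite, consists of regular values of $\xi$, and meets the range of $\xi$. Then $V$ is universal for $\Mod$ among analytic models.
\end{theorem}

This covers any analytic bias supplemented by one harmonic wall $\kappa(s-c)_+^2$, $\kappa>0$, at an attained regular value $c$. It also covers cubic splines whose knots satisfy the hypothesis. Nothing is assumed about the quality of the CV.

{\bf Gaussian hills~~} In the Euclidean setting of \cite{DKPP} we can dispense with singularities. Fix a width $\sigma>0$ and distinct centers $c_1,\dots,c_N$, and consider the frozen metadynamics bias
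\[
V_\omega(s)=\textstyle\sum_{j=1}^N\omega_j\,e^{-(s-c_j)^2/2\sigma^2},\qquad\omega\in\R^N .
\]

\begin{theorem}\label{thm:hills}
Let $\Mod$ be an analytic Euclidean model on $\R^d$, with $\xi$ nonconstant and $\xi,\ |\nabla\xi|^2,\ \GE\xi\in L^2(\pi)$. If $N\ge d+1$, then for Lebesgue almost every $\omega$ the bias $V_\omega$ is universal for $\Mod$ among analytic Euclidean models.
\end{theorem}

Only the heights are generic. The system may have any symmetry, and the exceptional set does not depend on the competitor. The proof uses Liouville's theorem to separate the potential in \eqref{eq:W} from the Laplacian, followed by a dimension count in the style of \cite{Takens,Sontag}.

\section{Learning the generator from switching biases}\label{sec:switch}

{\bf Two windows~~} The obstruction also disappears when the bias changes during the run, as in simulated tempering \cite{MP} between umbrella windows. A \emph{schedule} prescribes which bias acts during each of finitely many consecutive intervals of length $\tau$.

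\begin{proposition}\label{prop:two}
Let $V_1,V_2$ be biases such that $V_2'-V_1'$ has no zero. Suppose that two models, each started from its equilibrium under $V_1$, have records with the same law under every schedule of $V_1$ and $V_2$. Then they have the same $\Law_{\tV}$ for every bias $\tV$.
\end{proposition}

Two distinct harmonic windows of equal stiffness qualify. Any known random rule that gives each window a positive probability, given the recorded past, reveals the laws under all schedules.

{\bf An explicit estimator~~} Let $M$ be compact, and let $V_1,\dots,V_J$ be smooth biases whose weights $w_j=e^{-V_j}$ sum to one. Fix constants $a_j>0$ and put $p_j=a_jw_j/\sum_ia_iw_i$. Write $z_n=z(X_{n\tau})$ and $\xi_n=\xi(X_{n\tau})$. At step $n$ we draw a window $I_n$ with probabilities $p_j(\xi_n)$ and apply it for time $\tau$. We take this process to be stationary.

Since $\GE=\sum_jw_j(\xi)\GE_{V_j}$, it is enough to learn the logarithms of the transfer operators $P_j=e^{\tau\GE_{V_j}}$ on a common dictionary. As in observable operator models \cite{Jaeger,WPN}, we represent functions of the hidden state by pieces of the record. Let $\Phi$ consist of the constant $1$ and the indicators of rational boxes. For a string $\alpha=((j_1,\phi_1),\dots,(j_l,\phi_l))$ with $l\ge1$ and $\phi_i\in\Phi$, define the future and past features
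\[
g^+_\alpha=\prod_{i=1}^l\frac{\one\{I_{i-1}=j_i\}\,\phi_i(z_i)}{p_{j_i}(\xi_{i-1})},\qquad
g^-_\alpha=\prod_{i=1}^l\frac{\one\{I_{-i}=j_i\}\,\phi_i(z_{-i})}{p_{j_i}(\xi_{1-i})}.
\]
Let $j^i\beta$ be the string $\beta$ preceded by $i$ copies of $(j,1)$. Enumerate all strings, keep the first $m$, and form the matrices
\begin{equation}\label{eq:matrices}
\begin{gathered}
(C_j^{i})_{\alpha\beta}=a_j^{-1}\EE\big[g^-_\alpha\,p_j(\xi_0)\,g^+_{j^i\beta}\big],\qquad C=\sum_jC_j^{0},\\
E_N=\frac1\tau\sum_j\sum_{l=1}^N\frac1l\sum_{i=0}^l(-1)^i\binom li C_j^{i}.
\end{gathered}
\end{equation}
Let $\widehat C,\widehat E_N$ be their symmetrized time averages over $n$ steps. Following the resolvent estimator of \cite{DKPP}, choose $\eta,\gamma>0$, compute the eigenvalues $\nu_0\ge\nu_1\ge\cdots$ of $(\eta\widehat C+\widehat E_N+\gamma I)^{-1}\widehat C$, and set $\widehat\lambda_i=\eta-1/\nu_i$.

\begin{theorem}\label{thm:estimator}
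In this setting, let $\mathcal K$ be the smallest closed subspace of $L^2(\pi)$ that contains the constants and is invariant under every $P_j$ and under multiplication by bounded functions of $z$. Then $\mathcal K$ is invariant under $e^{t\GE}$. If $0=\lambda_0>\lambda_1\ge\cdots$ are the eigenvalues of $\GE$ on $\mathcal K$, then for every $i<\dim\mathcal K$, almost surely,
\[
\lim_{m\to\infty}\ \lim_{\gamma\to0}\ \lim_{N\to\infty}\ \lim_{n\to\infty}\widehat\lambda_i=\lambda_i .
\]
\end{theorem}

These $\lambda_i$ include every eigenvalue that appears in an unbiased correlation function of the record. Like Theorem~1 of \cite{DKPP}, this is a qualitative guarantee. It needs neither the state nor the diffusion tensor, and it holds at every lag.

\section{Conclusions}

We have determined which biases along a scalar CV can be undone for every smooth reversible diffusion when only a partial record is available. Nonconstant smooth biases cannot, while nowhere smooth ones reveal the entire response. Walls suffice among analytic systems, and generic Gaussian hills among analytic Euclidean ones, under the hypotheses of Theorems~\ref{thm:wall} and~\ref{thm:hills}.

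The main limitation is that these results concern exact laws. Since universal biases can be arbitrarily close to non-universal ones, no bound on the simulation time can hold uniformly over them. Our proofs also use reversibility, and so do not cover underdamped dynamics. Finally, we do not know whether two separate static runs can replace the switching in Proposition~\ref{prop:two}.

\appendix
\section*{Appendix}

Throughout, a bar marks an object of the second model. Unless stated otherwise, inner products and null sets refer to the Riemannian volume.

\section{Background}\label{app:background}

On a complete manifold, a Schr\"odinger operator with locally bounded potential that is nonnegative on $C_c^\infty$ is essentially self-adjoint there \cite{BMS}. This applies to $H_V$, and $e^{t\GE_V}=\psi_V^{-1}e^{-tH_V}\psi_V$. The first lemma is the uniqueness part of the Gelfand--Naimark--Segal construction.

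\begin{lemma}\label{lem:T}
If $\Law_V(\Mod)=\Law_V(\bar\Mod)$, there is a contraction $T\colon L^2(M)\to L^2(\bar M)$ such that
\[
T\psi_V=\bar\psi_V,\qquad Te^{-tH_V}=e^{-t\bar H_V}T,\qquad TF(z)=F(\bar z)T
\]
for all $t\ge0$ and bounded Borel $F$. Conversely, if such a $T$ exists, the two records have the same finite-dimensional distributions at all times.
\end{lemma}

\begin{proof}
Call a finite product of operators $e^{-\tau H_V}$ and $F(z)$ a word. The adjoint of a word is a word. For any word $A$, the number $\ip{\psi_V,A\psi_V}$ is the expectation of a product of functions of the record. Hence $A\psi_V\mapsto\bar A\bar\psi_V$ preserves inner products and extends to an isometry on the closed span of these vectors. This span reduces every word, so the extension $T$ by zero intertwines all words. Since $e^{-tH_V}=(e^{-\tau H_V})^{t/\tau}$, functional calculus gives the claim for all $t$.

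Conversely, a contraction with $T\psi_V=\bar\psi_V$ satisfies $T^*\bar\psi_V=\psi_V$, because both are unit vectors. Thus $\ip{\bar\psi_V,\bar A\bar\psi_V}=\ip{\psi_V,A\psi_V}$ for words with arbitrary times.
\end{proof}

Fix such a $T$, and let $K$ be its Schwartz kernel, the distribution on $M\times\bar M$ defined by $\ip{K,\varphi\otimes\bar\varphi}=\ip{T\varphi,\bar\varphi}$.

Borel functions $a,\bar a$ are \emph{matched} if $TF(a)=F(\bar a)T$ for all bounded Borel $F$. Differential operators $P,\bar P$ are \emph{matched} on open sets $O,\bar O$ if
\begin{equation}\label{eq:weak}
\ip{TP\varphi,\bar\varphi}=\ip{T\varphi,\bar P^\dagger\bar\varphi},\qquad\varphi\in C_c^\infty(O),\ \bar\varphi\in C_c^\infty(\bar O),
\end{equation}
where $\dagger$ denotes the formal adjoint. We name only the first member of a pair when the second is clear. For example, $\xi$ and $H_V$ are matched. Products of matched operators with smooth coefficients are matched.

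\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] Borel functions of countably many matched functions are matched. Matched functions have the same law under $\pi_V$ and $\bar\pi_V$.
\item[(b)] Locally bounded functions are matched if and only if they satisfy \eqref{eq:weak} as multiplication operators. Continuous functions are matched if and only if $a(x)=\bar a(\bar x)$ on $\supp K$. In both cases it suffices to check the condition on $O\times\bar O$, for open sets $O,\bar O$ of full measure.
\item[(c)] If $a,b$ are smooth and matched, so are $D_a=\nabla a\cdot\nabla+\frac12\Delta a$ and $\nabla a\cdot\nabla b$. In particular, $G$ is matched.
\item[(d)] If $(\tV-V)'(\xi)\,h$ is matched, then $\Law_{\tV}(\Mod)=\Law_{\tV}(\bar\Mod)$. In particular, this holds for every $\tV$ when $h$ is matched.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the monotone class theorem and $T^*\bar\psi_V=\psi_V$.

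(b) A bounded operator intertwines two self-adjoint operators weakly on cores if and only if it intertwines their spectral measures. Since $C_c^\infty(O)$ is a core for multiplication by a locally bounded function, the first claim follows.

If continuous $a,\bar a$ are matched, then $\one_{\bar a\in B}T\one_{a\in A}=0$ for disjoint intervals $A,B$. So $K$ vanishes near any point where $a(x)\ne\bar a(\bar x)$. Conversely, the support condition gives $\one_{\bar a>c}T\one_{a<c}=\one_{\bar a<c}T\one_{a>c}=0$. For all but countably many $c$ the two level sets are null, and hence $T\one_{a<c}=\one_{\bar a<c}T$.

(c) The commutator $[H_V,a]=-2D_a$ satisfies \eqref{eq:weak}, and $[D_a,b]=\nabla a\cdot\nabla b$.

(d) By \eqref{eq:W}, (a) and (c), the function $W_{\tV}-W_V$ is matched. Thus $H_{\tV}$ is matched, and by essential self-adjointness $T$ intertwines the corresponding semigroups. Moreover, $\psi_{\tV}=c\,e^{(V-\tV)(\xi)/2}\psi_V$, where $c$ is the same in both models by (a). So $T\psi_{\tV}=\bar\psi_{\tV}$, and Lemma~\ref{lem:T} applies.
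\end{proof}

For analytic models we need one more fact. Let $\mathcal G$ be the smallest linear space that contains $\xi$ and is closed under $(a,b)\mapsto\nabla a\cdot\nabla b$. By Lemma~\ref{lem:rules}(c), each of its elements is matched with the function given by the same expression in $\bar\xi$. Near any point and for small $t$, the Hamilton--Jacobi equation $\partial_tS_t+\frac12|\nabla S_t|^2=0$ with $S_0=\xi$ has an analytic solution, by the Cauchy--Kovalevskaya theorem. It satisfies
\begin{equation}\label{eq:HJ}
S_t=\sum_{n\ge0}t^ns_n,\qquad(n+1)s_{n+1}=-\frac12\sum_{i=0}^n\nabla s_i\cdot\nabla s_{n-i},
\end{equation}
so every $s_n$ lies in $\mathcal G$. The integral curves of $\nabla S_t$ are the geodesics $t\mapsto\exp_x(t\nabla\xi(x))$.

\section{Smooth biases}\label{app:negative}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Put $v=\tV-V$. Choose $c$ and $\varepsilon>0$ so that $V$ is smooth and $v'\ne0$ near $[c-\varepsilon,c+\varepsilon]$. Identify $SO(3)$ with the quotient of the unit sphere $S^3$ by $\pm1$, and let $\theta\in[0,\pi/2]$ be the distance to the identity. Take $\zeta=0$ and
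\[
\xi_\pm=c\pm\varepsilon\cos4\theta,\qquad U_\pm=-V(\xi_\pm).
\]
The function $\cos4\theta$ is analytic on $SO(3)$, since it is an even polynomial in a coordinate of $S^3$.

\emph{The laws under $V$ agree.} Both biased processes are Brownian motion, which we lift to $S^3$. Its polar angle has generator $\partial_\theta^2+2\cot\theta\,\partial_\theta$ on $(0,\pi)$. Multiplication by $\sin\theta$ turns this into $\partial_\theta^2+1$, acting on odd functions on $\R/2\pi\mathbb Z$. Hence every correlation function of $\xi_+$ equals $\pi^{-1}\ip{\sin,A\sin}$, where $A$ is a product of operators $e^{\tau(\partial_\theta^2+1)}$ and $F(\cos4\theta)$ on $L^2(\R/2\pi\mathbb Z)$.

The operator $A$ commutes with translation by $\pi/2$. So the quadratic form $f\mapsto\ip{f,Af}$ on the plane spanned by $\sin$ and $\cos$ is invariant under a quarter turn, and is therefore a multiple of $\|f\|^2$. Translation by $\pi/4$ is an isometry of this plane, commutes with $\partial_\theta^2$, and changes the sign of $\cos4\theta$. Thus $\xi_-$ has the same correlation functions.

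\emph{The laws under $\tV$ differ.} Under $\tV$, the angle $\theta$ is a reversible diffusion on $(0,\pi/2)$. Write $\xi$ for either CV and use dots for derivatives in $\theta$. Then $G=\dot\xi^2$ and $\ddot\xi=-16(\xi-c)$, and the Schr\"odinger operator of $\theta$ is
\[
-\partial_\theta^2-1+\big(\tfrac14v'^2-\tfrac12v''\big)(\xi)\,G+8(\xi-c)v'(\xi)-v'(\xi)\,\dot\xi\cot\theta .
\]
Suppose that the laws agree. Lemma~\ref{lem:T} and Lemma~\ref{lem:rules}(a)--(c) do not use completeness, so they apply to these one-dimensional processes. Away from $\theta=\pi/4$, the operator $G^{-1/4}D_\xi G^{-1/4}=\operatorname{sign}(\dot\xi)\partial_\theta$ is matched, and so is its square $\partial_\theta^2$. Subtracting the matched terms shows that $v'(\xi)\dot\xi\cot\theta$ is matched.

After squaring and dividing by $v'(\xi)^2G$, we find that $\cot^2\theta$ is matched with $\cot^2\theta$. Hence $\cos4\theta$ is matched with $\cos4\theta$. It is also matched with $-\cos4\theta$, because $\xi_+$ is matched with $\xi_-$. So $0$ is matched with $2\cos4\theta$, contradicting Lemma~\ref{lem:rules}(a).

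\emph{Relaxation times.} For $V(s)=-bs$ take $c=0$ and $\varepsilon=1$. The unbiased angle has unnormalized density $\rho_\pm=\sin^2\theta\,e^{\mp b\cos4\theta}$.

The function $\rho=\min(\sin^2\theta,\frac12)e^{-b\cos4\theta}$ increases up to $\pi/4$ and then decreases, and $\rho\le\rho_+\le2\rho$. By Cauchy--Schwarz,
\[
\big(f(\theta)-f(\pi/4)\big)^2\rho(\theta)\le|\theta-\pi/4|\,\Big|\int_{\pi/4}^\theta\dot f^2\rho\Big| .
\]
Integration gives $\int(f-f(\pi/4))^2\rho_+\le\frac{\pi^2}{16}\int\dot f^2\rho_+$, so $t_{\rm rel}(\Mod_+)\le1$.

For $\rho_-$, use the test function that rises linearly from $0$ to $1$ on $[\pi/6,\pi/3]$, where $\rho_-\le e^{-b/2}$. Each of $[0,\pi/12]$ and $[5\pi/12,\pi/2]$ has mass at least a constant times $e^{b/2}$. So the spectral gap $\lambda$ of the angle is at most $e^{-b}/c_0$.

It remains to see that the CV detects this eigenvalue. Its eigenfunction $f$ is smooth on $SO(3)$, hence bounded, with $\dot f(\pi/2)=0$. If $f$ were orthogonal to all functions of $\cos4\theta$, then
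\[
\sin^2\theta\,f(\theta)+\cos^2\theta\,f(\pi/2-\theta)=0\quad\text{on }(0,\pi/4).
\]
Letting $\theta\to0$ would give $f(\pi/2)=0$, and so $f=0$ by uniqueness for the eigenvalue equation. Therefore some bounded function of the CV has autocorrelation at least a positive multiple of $e^{-\lambda t}$, and $t_{\rm rel}(\Mod_-)\ge1/\lambda$.
\end{proof}

\section{Rough biases and walls}\label{app:rough}

Assume $\Law_V(\Mod)=\Law_V(\bar\Mod)$. Consider points $x,\bar x$ with $\xi(x)=\bar\xi(\bar x)$, $G(x)>0$ and $\bar G(\bar x)>0$. Around them choose \emph{flow boxes} $I\times\Sigma$ and $I\times\bar\Sigma$. These are charts $(s,y)$ in which $s=\xi$ and $\partial_s=\nabla\xi/G$, with the same interval $I$ on both sides. In each chart we multiply functions by the square root of the volume density, so that inner products are taken with respect to $ds\,dy$.

\begin{lemma}\label{lem:box}
There is a distribution $k$ on $\Sigma\times\bar\Sigma$ such that, for test functions supported in the boxes,
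\begin{equation}\label{eq:k}
\ip{T\varphi,\bar\varphi}=\int_I\ip{k,\varphi(s,\cdot)\otimes\bar\varphi(s,\cdot)}\,ds .
\end{equation}
For $\chi\in C_c^\infty(\Sigma)$ and $\bar\chi\in C_c^\infty(\bar\Sigma)$, let
\[
q(s)=\big\langle k,\ \big(h(s,y)-\bar h(s,\bar y)\big)\chi(y)\bar\chi(\bar y)\big\rangle .
\]
Then both $q$ and $V'q$ are $C^\infty$ on $I$. If the models and charts are analytic, both are analytic.
\end{lemma}

\begin{proof}
The operator $G^{-1/2}D_\xi G^{-1/2}$ is real and skew-symmetric with principal part $\partial_s$, so it equals $\partial_s$. Thus $s$ and $\partial_s$ are matched, which means that
\[
(s-\bar s)K=0,\qquad(\partial_s+\partial_{\bar s})K=0 .
\]
The first equation makes $K$ a single layer on $\{s=\bar s\}$. The second makes its density independent of $s$. This proves \eqref{eq:k}. By uniform approximation, \eqref{eq:k} remains valid when $\varphi$ or $\bar\varphi$ is multiplied by a continuous function of $s$.

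Since $\nabla s\cdot\nabla s=G$ and $\nabla s\cdot\nabla y_i=0$, we can write
\[
H_0=-\partial_sG\partial_s+R(s),
\]
where $R(s)$ is a symmetric differential operator in $y$ with smooth coefficients. The operators $H_V$ and $\partial_sG\partial_s$ are matched, and so is the last term of \eqref{eq:W}. Hence $R(s)-\frac12V'(s)h$ is matched. Test this relation with $F(s)\chi(y)$ and $\bar F(s)\bar\chi(\bar y)$, for arbitrary $F,\bar F\in C_c^\infty(I)$. By \eqref{eq:k},
\[
V'(s)\,q(s)=2\,\big\langle k,\ R(s)\chi\otimes\bar\chi-\chi\otimes\bar R(s)\bar\chi\big\rangle .
\]
The right side and $q$ are smooth in $s$. In the analytic case, the coefficients extend holomorphically in $s$, locally uniformly in $y$ and $\bar y$, so both functions are analytic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:negative} shows that (i) implies (ii). Assume (ii), put $u=(\tV-V)'$, and let $\Law_V(\Mod)=\Law_V(\bar\Mod)$.

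In a pair of flow boxes, suppose that $q(s_0)\ne0$. Then $V'=(V'q)/q$ is smooth near $s_0$, so $u(s_0)=0$. Thus $uq=0$ for all $\chi,\bar\chi$. Equivalently, for each $s$, the distribution $u(s)(h-\bar h)(s,\cdot,\cdot)\,k$ vanishes. By \eqref{eq:k},
\[
\ip{T(u(\xi)h\varphi),\bar\varphi}=\ip{T\varphi,u(\bar\xi)\bar h\bar\varphi}
\]
for test functions supported in the boxes. Near a pair of points with $\xi(x)\ne\bar\xi(\bar x)$, both sides vanish. A partition of unity now gives the identity for all test functions on $\{G>0\}$ and $\{\bar G>0\}$.

The operator $T$ intertwines the indicators of these two sets, because $G$ is matched. On $\{G=0\}$ the second derivatives of $\xi$ vanish almost everywhere, and so does $h$. The same holds for $\bar h$ on $\{\bar G=0\}$. Hence $u(\xi)h$ is matched, and Lemma~\ref{lem:rules}(d) gives (i).

Finally, (ii) holds for every $\tV$ when $V$ is smooth on no interval. Otherwise it fails for $\tV$ equal to $V$ plus a bump supported in such an interval.
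\end{proof}

The next proof uses propagation of singularities \cite[Theorem 26.1.1]{Hor}: if a differential operator $P$ has smooth coefficients and real principal symbol $p$, and $PK=0$ on an open set, then the wave front set of $K$ over that set is invariant under the Hamiltonian flow of $p$.

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Let $\bar\Mod$ be analytic with $\Law_V(\bar\Mod)=\Law_V(\Mod)$. Call the points where $V$ is not analytic knots, and let $E\subset M$ be their preimage under $\xi$. It is a nonempty closed hypersurface. By Lemma~\ref{lem:rules}(d), it suffices to show that $h$ is matched.

\emph{Step 1: near a knot.} Let $(x,\bar x)\in\supp K$ with $x\in E$. Then $\bar\xi(\bar x)=\xi(x)$ and $\bar G(\bar x)=G(x)>0$, so Lemma~\ref{lem:box} applies. If some $q$ were not identically zero, then $V'$ would be a continuous quotient of analytic functions, and hence analytic at the knot. So every $q$ vanishes, and $h=\bar h$ on $\supp K$ near $(x,\bar x)$.

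\emph{Step 2: a geodesic to the knots.} Let $r$ be the maximal dimension of the span of $\{\nabla a(x):a\in\mathcal G\}$. Let $O$ be the set of $x\notin E$ where this maximum is attained. It is open and, by analyticity, has full measure. Fix $(x,\bar x)\in\supp K$ with $x\in O$, and choose $a_1,\dots,a_r\in\mathcal G$ with independent gradients at $x$.

Let $\gamma\colon[0,\ell]\to M$ be a shortest unit-speed geodesic from $x$ to $E$. It meets $E$ orthogonally, that is, parallel to $\nabla\xi$. By \eqref{eq:HJ}, for $t$ near $\ell$ the velocity $\dot\gamma(t)$ lies in the span of the gradients of $\mathcal G$. Thus $\dot\gamma\wedge\nabla a_1\wedge\dots\wedge\nabla a_r$ vanishes near $\ell$, and by analyticity along all of $\gamma$. It follows that $\dot\gamma(0)=\nabla a(x)$ for some $a\in\mathcal G$. Let $\bar\gamma$ be the geodesic from $\bar x$ with velocity $\nabla\bar a(\bar x)$. It has unit speed, because $|\nabla a|^2$ is matched.

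\emph{Step 3: propagation.} The function $A=a-\bar a$ on $M\times\bar M$ satisfies $AK=0$, and $dA\ne0$ at $(x,\bar x)$. Take $A$ as the first local coordinate. The Fourier transform of any localization of $K$ is then independent of the first dual variable. It cannot decay in a cone around $dA$ unless it vanishes identically. Since $(x,\bar x)\in\supp K$, the covector $dA$ belongs to the wave front set of $K$ at this point.

Where neither CV is at a knot, $(H_V-\bar H_V)K=0$ is an equation with smooth coefficients. Its bicharacteristic through $dA$ projects onto $(\gamma,\bar\gamma)$. So $(\gamma(t),\bar\gamma(t))\in\supp K$ up to and including the first time that either CV reaches a knot. The CVs agree on $\supp K$, so this time is $\ell$.

By Step 1, the analytic function $h(\gamma(t))-\bar h(\bar\gamma(t))$ vanishes for $t<\ell$ close to $\ell$. It therefore vanishes at $t=0$. We have shown that $h=\bar h$ on $\supp K\cap(O\times\bar M)$, and Lemma~\ref{lem:rules}(b) shows that $h$ is matched.
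\end{proof}

\section{Gaussian hills}\label{app:hills}

Write $Y=\nabla\xi\cdot\nabla$.

\begin{lemma}\label{lem:liouville}
If $V$ is analytic and two analytic Euclidean models have the same $\Law_V$, then $YW_V$ is matched.
\end{lemma}

\begin{proof}
The kernel satisfies $\Box K=QK$, where $\Box=\Delta_x-\Delta_{\bar x}$ and $Q=W_V(x)-\bar W_V(\bar x)$. By Lemma~\ref{lem:rules}(b), we may work near a point where the Hessians $B=\nabla^2\xi$ and $\bar B=\nabla^2\bar\xi$ have their maximal ranks. Put
\[
\Psi_t(x,\bar x)=\big(x+t\nabla\xi(x),\ \bar x+t\nabla\bar\xi(\bar x)\big),\qquad J_t=\det(I+tB),\qquad\bar J_t=\det(I+t\bar B).
\]
Each $D_{s_n}$ from \eqref{eq:HJ} is matched and skew-symmetric. Summing the series gives $(D_{S_t}+D_{\bar S_t})K=0$, locally and for small $t$. This is the transport equation along $\Psi_t$, and it yields
\[
(J_t\bar J_t)^{1/2}\,K\circ\Psi_t=K .
\]
Now pull back $\Box K=QK$ by $\Psi_t$. For a test function $\chi$ with small support and for small real $t$, we obtain
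\begin{equation}\label{eq:liouville}
\ip{\Box_tK,\chi}=\ip{(Q\circ\Psi_t)K,\chi}.
\end{equation}
Here $\Box_t$ results from $\Box$ on replacing $\nabla_x$ by $(I+tB)^{-1}\big(\nabla_x-\nabla J_t/(2J_t)\big)$, and likewise for $\bar x$.

Let $r$ be the rank of $B$. As $B$ is symmetric, $J_t$ is a polynomial in $t$ of degree exactly $r$, with real roots. The entries of $\nabla J_t$ and of the adjugate of $I+tB$ have degree at most $r$. The same holds for $\bar B$. Over $\supp\chi$, all the roots lie in a compact set $\Lambda\subset\R\setminus\{0\}$. So the left side of \eqref{eq:liouville} extends holomorphically to $\mathbb C\setminus\Lambda$ and is bounded at infinity.

Since $Q$ is analytic on the whole space, the right side extends holomorphically to a thin open rectangle containing $\Lambda\cup\{0\}$. This rectangle remains connected when $\Lambda$ is removed. The two extensions therefore agree there and define a bounded entire function, which is constant. Differentiating the right side at $t=0$ gives $(YW_V-\bar Y\bar W_V)K=0$.
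\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hills}]
Let $Z_\omega=W_0-\frac12V_\omega'(\xi)h$, and let $\mathbf a_\omega\colon\R^d\to\R^{\mathbb N}$ list the functions
\[
Y^n\xi\quad(n\ge0),\qquad Y^nZ_\omega\quad(n\ge1).
\]
By \eqref{eq:W}, Lemma~\ref{lem:liouville} and Lemma~\ref{lem:rules}(c), they are all matched for any analytic Euclidean competitor with the same $\Law_{V_\omega}$.

\emph{Step 1: for almost every $\omega$, the drift $h$ is a function of $\mathbf a_\omega$.} Consider
\[
\mathcal B=\big\{(x,y,\omega):\ \nabla\xi(x)\ne0,\ \ \mathbf a_\omega(x)=\mathbf a_\omega(y),\ \ h(x)\ne h(y)\big\}.
\]
Fix a point of $\mathcal B$, and let $x(t),y(t)$ be the integral curves of $\nabla\xi$ through $x,y$. By analyticity, $\xi(x(t))=\xi(y(t))=:s(t)$ for small $t$, and $\dot s(0)>0$.

The functions $e_n(x,y,\omega)=Y^nZ_\omega(x)-Y^nZ_\omega(y)$, $n\ge1$, are affine in $\omega$. A direction $\vartheta\in\R^N$ is annihilated by all their $\omega$-differentials exactly when
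\[
V_\vartheta'(s(t))\,\big[h(x(t))-h(y(t))\big]
\]
is constant in $t$. The bracket is nonzero at $t=0$, and the derivatives of the hills are linearly independent on every interval. So the value of the constant determines $\vartheta$, and these directions form a space of dimension at most one.

Hence some $N-1$ of the $e_n$, together with $\xi(x)-\xi(y)$, have independent differentials at our point. Locally, $\mathcal B$ thus lies in a submanifold of dimension $2d$, and countably many such submanifolds cover $\mathcal B$. Since $2d<d+N$, the projection of $\mathcal B$ to the variables $(x,\omega)$ is null. The critical set of $\xi$ is null too.

By Fubini's theorem, for almost every $\omega$ there is a $\sigma$-compact set of full measure in $\R^d$ on which $h=F(\mathbf a_\omega)$ for some function $F$. This $F$ is continuous on the image of each compact subset, so it can be taken Borel. The exceptional set of $\omega$ depends only on $\Mod$ and the hills.

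\emph{Step 2: the same function gives $\bar h$.} Fix such an $\omega$, write $V=V_\omega$, and take a competitor. By Lemma~\ref{lem:rules}(a), $h$ is matched with $F(\bar{\mathbf a}_\omega)$. The moment condition puts $\xi$ and $\GE_V\xi=h-V'(\xi)G$ in $L^2(\pi_V)$. By essential self-adjointness, $\xi\psi_V$ is in the domain of $H_V$. Therefore $\bar\xi\bar\psi_V=T(\xi\psi_V)$ is in the domain of $\bar H_V$, and
\[
\big(\bar h-V'(\bar\xi)\bar G\big)\bar\psi_V=T\big((h-V'(\xi)G)\psi_V\big)=\big(F(\bar{\mathbf a}_\omega)-V'(\bar\xi)\bar G\big)\bar\psi_V .
\]
So $\bar h=F(\bar{\mathbf a}_\omega)$ almost everywhere. Thus $h$ is matched with $\bar h$, and Lemma~\ref{lem:rules}(d) concludes the proof.
\end{proof}

\section{Switching biases}\label{app:switch}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Repeat the proof of Lemma~\ref{lem:T}, allowing both $e^{-\tau H_{V_1}}$ and $e^{-\tau H_{V_2}}$ in the words. We have $e^{-\tau H_{V_j}}=\psi_{V_j}e^{\tau\GE_{V_j}}\psi_{V_j}^{-1}$, and $\psi_{V_2}/\psi_{V_1}$ is a known function of $\xi$, up to a constant that cancels. Hence $\ip{\psi_{V_1},A\psi_{V_1}}$ is an expectation under a schedule whenever each semigroup factor of $A$ is flanked by compactly supported functions of $z$. Every word is a strong limit of such words.

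We obtain a single $T$ for which $H_{V_1}$ and $H_{V_2}$ are both matched. By \eqref{eq:W}, the function $(V_2-V_1)'(\xi)h$ is matched, and hence so is $h$. Apply Lemma~\ref{lem:rules}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Regard $w_j$ and $p_j$ as functions on $M$. The orthogonal projection $\Pi$ onto $\mathcal K$ commutes with multiplication by $w_j$. It is therefore also orthogonal in $L^2(w_j\pi)$, where $P_j$ is self-adjoint. So $\Pi$ commutes with $P_j$, and hence with $\GE_{V_j}$. Since $M$ is compact, all the generators have domain $H^2(M)$, and $\sum_jw_j=1$ gives $\GE=\sum_jw_j\GE_{V_j}$. Thus $\Pi$ commutes with $\GE$.

Let $\mu=\kappa\sum_ja_jw_j\,\pi$, where $\kappa$ is the normalizing constant. For each $j$, the measure $\mu(dx)p_j(x)P_j(x,dy)$ is symmetric. Hence the sequence of states and windows is reversible, with invariant state law $\mu$. It is ergodic because heat kernels are positive. Given $X_0$, its past and future are independent, and
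\[
\EE[g^\pm_\alpha\mid X_0]=f_\alpha(X_0),\qquad f_\alpha=P_{j_1}\phi_1(z)P_{j_2}\phi_2(z)\cdots P_{j_l}\phi_l(z)\,1\in C^\infty(M).
\]
Consequently $(C_j^i)_{\alpha\beta}=\kappa\int f_\alpha\,(P_j^if_\beta)\,w_j\,d\pi$ and $C_{\alpha\beta}=\kappa\int f_\alpha f_\beta\,d\pi$. The series $-\log x=\sum_{l\ge1}(1-x)^l/l$ converges monotonically on $(0,1]$. By the spectral theorem and \eqref{eq:matrices},
\[
\lim_{N\to\infty}(E_N)_{\alpha\beta}=\kappa\sum_j\int\nabla f_\alpha\cdot\nabla f_\beta\,w_j\,d\pi=\kappa\int\nabla f_\alpha\cdot\nabla f_\beta\,d\pi .
\]
By the ergodic theorem and the min--max principle, the three inner limits of $\nu_i$ therefore give the Ritz values of the quotient $\int f^2d\pi\big/\int(\eta f^2+|\nabla f|^2)\,d\pi$ on the span of the first $m$ functions $f_\alpha$.

The functions $\phi(z)f_\alpha$ with $\phi\in\Phi$ span a dense subspace of $\mathcal K$, and $P_1$ maps each of them to some $f_\beta$. The map $P_1\colon\mathcal K\to\mathcal K\cap H^1(M)$ is continuous. Its range is dense, because it contains the eigenfunctions of $\GE_{V_1}$ in $\mathcal K$. So the $f_\alpha$ span a dense subspace of $\mathcal K\cap H^1(M)$, and the Ritz values converge to $1/(\eta-\lambda_i)$ as $m\to\infty$.
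\end{proof}

\end{document}
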